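\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}

\title{Many Batteryless Transmitters on the AWGN Channel: Sum Capacity Asymptotics with Causal Information and with Lookahead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $K$ energy harvesting transmitters that share an AWGN channel and have no batteries, so that every symbol obeys a random amplitude constraint. The constraints are bounded, i.i.d.\ across time and transmitters, and unknown to the receiver. Each transmitter learns its own constraints in frames of $n$ symbols; $n=1$ is causal information. For every $K$ and every distribution, we find the sum capacity to within a gap that depends only on $n$ and the largest amplitude. A receiver that knew the constraints would get $\frac12\log K+O(1)$. If a constraint falls below a small $\delta$ with probability of order $\delta^\alpha$, we prove that for fixed $n$ the sum capacity is $\frac{d_n}{2}\log K+O(1)$, where $d_n=\max_{1\le r\le n}\frac{r\alpha}{r\alpha+2}(1-\frac{r-1}{2n})$. In the causal case we determine the sum capacity up to a vanishing term whenever the constraint is almost surely positive. For on-off arrivals it is bounded in $K$ for each fixed $n$, and we find its joint dependence on $K$ and $n$ to within $O(\log 2n)$. The gain from lookahead is achieved by a linear code common to all transmitters. Single-letter random binning, even with noncausal information, improves on the causal sum capacity by at most a constant independent of $K$.
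\end{abstract}

\section{Introduction}
We consider $K$ energy harvesting transmitters that send independent messages to one receiver. They have no batteries, so energy that is not spent when it arrives is lost. Each transmitter observes its own arrivals, and the receiver observes none. For $K=1$ this is the channel of Ozel and Ulukus \cite{OU11}, who derived its capacity and compared it with what state information at the receiver, or an unlimited battery, would give. For one transmitter, hiding the arrivals from the receiver costs at most the entropy of one arrival. Batteryless devices are meant to be deployed in large numbers, and we ask what it costs when many of them share the channel.

The channel output at time $t$ is
\begin{align}
Y_t=\sum_{k=1}^K X_{k,t}+N_t,\qquad |X_{k,t}|\le A_{k,t},
\end{align}
where the $N_t$ are i.i.d.\ standard Gaussian and $A_{k,t}^2$ is the harvested energy. The $A_{k,t}$ are i.i.d.\ in both $k$ and $t$, with the law of a random variable $A$. We assume throughout that $0\le A\le L$ for some $L\ge1$ and that $A$ is not identically zero, and we write
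\[
F(\delta)=\Prob(A<\delta).
\]
Time is divided into frames of $n$ channel uses. At the start of a frame, each transmitter learns its own $n$ constraints for that frame. It also remembers all its earlier ones. We denote the sum capacity, in nats per channel use, by $C_{K,n}$. Thus $n=1$ is the causal setting of \cite{OU11}, and $n>1$ gives a finite lookahead. The {\it pre-log} of a rate is the limit of its ratio to $\frac12\log K$ as $K\to\infty$, with the law of $A$ fixed.

The analysis in \cite{OU11} combines the amplitude constrained channel of Smith \cite{Smith} with the strategies of Shannon \cite{Shannon}. The batteryless multiple access channel was then studied in \cite{OU12mac,Rajesh}. With independent causal states, Shannon strategies are known to achieve the sum capacity \cite{Jafar}. That result leaves an optimization over $K$ distributions on function spaces, and its comparison with an informed receiver has a gap linear in $K$. For transmitters with finite batteries, \cite{Inan} finds that the sum capacity approaches that of the average power constrained channel as $K$ grows. When the arrivals are hidden from the receiver, its constant-gap bound on the sum capacity is for fully correlated arrivals. To our knowledge, the growth in $K$ has not been determined for independent arrivals and no battery.

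Two other lines of work are close to ours. In over-the-air computation under peak constraints, clipped channel inversion is the best uncoded linear policy \cite{Liu,Cao}, and under Rayleigh fading its normalized error decays as $O(K^{-1/2})$ \cite{Liu}. Our causal scheme uses the same clipping; what we add is a converse over all codes. Our lookahead scheme uses the idea of masking stuck cells with a linear code \cite{KT,Heegard}. That a code shared by the transmitters can outperform random binning \cite{GP} was shown for the dirty multiple access channel in \cite{PZ}.

Two effects govern the problem:
\begin{enumerate}
\item a transmitter that cannot afford its intended symbol creates {\it self-noise}, which accumulates over the transmitters just as their signals do, and
\item a transmitter that foresees the shortage can move its self-noise into a subspace on which all transmitters have agreed.
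\end{enumerate}
Our main result, Theorem~\ref{thm:main}, gives the best balance between them. For every law of $A$ and all $K$ and $n$, $C_{K,n}$ is within $O(n+\log L)$ of
\begin{align}\label{R}
R_{K,n}=\sup_{\delta>0}\frac1{2n}\sum_{j=1}^n\log\min\left\{K\delta^2,\frac1{F(\delta)^{j}}\right\},
\end{align}
where $1/0=\infty$. If $F(\delta)$ is of order $\delta^\alpha$ near zero, this yields the exact pre-log for every fixed $n$. It starts at $\alpha/(\alpha+2)$ and approaches $1$ as $1-(2+o(1))/\sqrt{\alpha n}$.

Next, for causal information and $\Prob(A=0)=0$, we find the sum capacity up to $o(1)$ (Theorem~\ref{thm:causal}). For example, if the energy is exponential with mean $P$ and saturates at any fixed level, then
\[
C_{K,1}=\tfrac14\log(3KP/2)+o(1),
\]
which is half of the growth available to an informed receiver. Single-letter random binning does not recover this loss (Theorem~\ref{thm:bin}). Finally, for on-off arrivals we find $C_{K,n}$ to within $O(\log 2n)$ (Theorem~\ref{thm:onoff}), and show that a positive pre-log requires frames of length at least of order $\log K$. With fully noncausal information the pre-log is $1$ if $\Prob(A=0)=0$. Otherwise we prove only that it is at least $\Prob(A>0)$.

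\section{Time-Varying Amplitude Constraints}
Below, $c$ is an absolute positive constant whose value may change from line to line. We write $[j]=\{1,\ldots,j\}$, and $M_J$ is the principal submatrix of $M$ on the index set $J$.

\subsection{Shannon Strategies over a Frame}
Let $A_k,X_k,N,Y\in\mathbb{R}^n$ denote the vectors of one frame. A Shannon strategy is a random element $T_k$ together with a rule $X_k=x_k(T_k,A_k)$ that obeys the constraints. The $T_k$ are independent of each other and of all the $A_k$. With $T=(T_1,\ldots,T_K)$,
\begin{align}\label{single}
nC_{K,n}=\sup I(T;Y).
\end{align}
This is the argument of \cite{Shannon} and \cite[Thm.~5]{Jafar}, with a frame as the channel letter. Achievability is the coding theorem for the memoryless multiple access channel from $T$ to $Y$. For the converse, let $T_k$ consist of message $k$ and the earlier constraints of transmitter $k$. These variables have the required independence, and given $T$ the current frame is independent of the earlier outputs. Fano's inequality and the chain rule then give \eqref{single}.

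\subsection{Other Scenarios with Side Information}
Whoever knows the constraints, and however early, the sum capacity is at most
\begin{align}\label{avg}
\tfrac12\log(1+K\E[A^2]).
\end{align}
This is the benchmark for unlimited batteries, which turn harvesting into an average power constraint \cite{OU12}. If the receiver knows the constraints, then uniform inputs and the entropy power inequality give the rate $\E[\frac12\log(1+\frac{2}{\pi e}\sum_kA_{k,1}^2)]$, which is $\frac12\log K+O(1)$. Both benchmarks therefore have pre-log $1$. If nobody knows the constraints, the amplitude is limited to the essential infimum $a_0$ of $A$.

\subsection{The Entropy of Self-Noise}
For given strategies, let $v_k=\E[X_k|T_k]$ and
\begin{align*}
\Gamma&=I+\sum_k\E[\Cov(X_k|T_k)],\\
\Phi&=\Gamma+\sum_k\E[v_kv_k^{\mathsf T}]=I+\sum_k\E[X_kX_k^{\mathsf T}].
\end{align*}
The matrix $\Gamma$ is the covariance of noise plus self-noise. Self-noise is not Gaussian and the transmitters control its shape. The next lemma shows that shaping it gains only a constant. The proof follows the method of Esseen \cite{Esseen}.

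\begin{lemma}\label{lem:ent}
If the pairs $(T_k,X_k)$ are independent and $X_k\in[-L,L]^n$, then
\begin{align}\label{logdet}
I(T;Y)\le\frac12\log\frac{\det\Phi}{\det\Gamma}+n\log(cnL).
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $p_N$ be the standard Gaussian density, and let $\kappa$ be the Fej\'er kernel convolved with $p_N$. Its Fourier transform is $(1-|w|)_+e^{-w^2/2}$, and $\kappa(x)$ is at least a positive constant times $(1+x^2)^{-1}$. With $b=1/(nL)\le1$, we have $p_N(x)\le p_N(bx)\le c\kappa(bx)$. Using this bound in each coordinate, Fourier inversion gives
\[
\sup_yp(y|T)\le\Big(\frac cb\Big)^n\int_{[-b,b]^n}\prod_k|\chi_k(w)|\,dw,
\]
where $\chi_k(w)=\E[e^{iw^{\mathsf T}X_k}|T_k]$. Let $X_k'$ be a conditionally independent copy of $X_k$. On the cube, $|w^{\mathsf T}(X_k-X_k')|\le2$. Since $\cos u\le1-u^2/3$ for $|u|\le2$, we get $|\chi_k|^2\le1-\frac23w^{\mathsf T}\Cov(X_k|T_k)w$, and hence
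\[
|\chi_k(w)|\le1-\tfrac13w^{\mathsf T}\Cov(X_k|T_k)w.
\]
By independence, $\E\prod_k|\chi_k(w)|\le\exp(-\frac13w^{\mathsf T}(\Gamma-I)w)$. As $\|w\|_2\le1$ on the cube, a Gaussian integral gives
\[
\E\sup_yp(y|T)\le(cnL)^n(\det\Gamma)^{-1/2}.
\]
Jensen's inequality now yields $h(Y|T)\ge\frac12\log\det\Gamma-n\log(cnL)$. Finally, $h(Y)\le\frac12\log\det(2\pi e\Phi)$.
\end{IEEEproof}

\section{Capacity with Lookahead at the Transmitters}
Let $m_j(\delta)=\min\{K\delta^2,F(\delta)^{-j}\}$ be the $j$th term in \eqref{R}. The $j$th {\it pivot} of a positive definite matrix $M$ is the minimum of $w^{\mathsf T}Mw$ over vectors supported on $[j]$ with $w_j=1$. The product of the pivots is $\det M$. We denote the pivots of $\Phi$ and $\Gamma$ by $\phi_j$ and $\gamma_j$. Since $\Gamma\succeq I$, we have $\gamma_j\ge1$.

\subsection{Upper Bound}
Fix any strategies. We bound $\det\Phi/\det\Gamma$ in three steps.

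{\it Step 1: shortages force self-noise.} Let $|J|=j$, let $\delta>0$, and let $w$ be a unit vector supported on $J$. The event that $A_{k,i}<\delta$ for all $i\in J$ has probability $F(\delta)^j$ and is independent of $T_k$. On this event $|w^{\mathsf T}X_k|\le\sqrt j\,\delta$, so
\[
(w^{\mathsf T}v_k)^2\le2\big(w^{\mathsf T}(X_k-v_k)\big)^2+2j\delta^2.
\]
We take expectations over the event, sum over $k$, and add $F(\delta)^jw^{\mathsf T}\Gamma w\le w^{\mathsf T}\Gamma w$. This gives
\begin{align}\label{force}
F(\delta)^j\,\Phi_J\preceq3\Gamma_J+2jK\delta^2F(\delta)^jI.
\end{align}

{\it Step 2: one amplitude for each pivot.} Order the coordinates so that each step of the Cholesky factorization of $\Phi$ eliminates the largest remaining diagonal entry. Then $\phi_1\ge\cdots\ge\phi_n$, and
\[
\Phi_{[j]}=M\operatorname{diag}(\phi_1,\ldots,\phi_j)M^{\mathsf T},
\]
where $M$ is unit lower triangular with entries of magnitude at most $1$. By forward substitution, $|(M^{-1})_{ab}|\le2^{a-b-1}$ for $a>b$. All absolute row and column sums of $M^{-1}$ are thus at most $2^n$, and $\Phi_{[j]}\succeq4^{-n}\phi_jI$.

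Put $B=n4^{n+1}$ and define $\delta_j$ by $K\delta_j^2=\phi_j/B$. For $J=[j]$ and $\delta=\delta_j$, the last term of \eqref{force} is at most half of the left side. Hence $F(\delta_j)^j\Phi_{[j]}\preceq6\Gamma_{[j]}$, and so $F(\delta_j)^j\phi_j\le6\gamma_j$. Together with $\gamma_j\ge1$, this gives
\begin{align}\label{piv}
\phi_j/\gamma_j\le B\,m_j(\delta_j),\qquad \delta_1\ge\cdots\ge\delta_n.
\end{align}

{\it Step 3: a common amplitude does as well.} We find one $\delta$ with $m_j(\delta)\ge m_j(\delta_j)$ for all $j$. The sequence $K\delta_j^2F(\delta_j)^j$ is nonincreasing. Let $r$ be the number of its terms that exceed $1$. Then $m_j(\delta_j)=F(\delta_j)^{-j}$ for $j\le r$, and $m_j(\delta_j)=K\delta_j^2$ for $j>r$. Define $\delta$ by
\[
K\delta^2=\max\{F(\delta_r)^{-r},K\delta_{r+1}^2\},
\]
omitting the undefined entry if $r=0$ or $r=n$. Then $\delta_{r+1}\le\delta\le\delta_r$.

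For $j\le r$, we have $F(\delta)^{-j}\ge F(\delta_j)^{-j}$ and $K\delta^2\ge F(\delta_r)^{-r}\ge F(\delta_j)^{-j}$, as required. For $j>r$, we have $K\delta^2\ge K\delta_j^2$, so it suffices to show $F(\delta)^{-j}\ge K\delta^2$. If $\delta=\delta_{r+1}$, this follows from $K\delta_{r+1}^2F(\delta_{r+1})^{r+1}\le1$. Otherwise $F(\delta)^{-j}\ge F(\delta_r)^{-r}=K\delta^2$.

Combining this with \eqref{single}, \eqref{logdet} and \eqref{piv}, we obtain
\begin{align}\label{upper}
C_{K,n}\le R_{K,n}+\tfrac12\log B+\log(cnL).
\end{align}

\subsection{Lower Bound}
All transmitters agree on an orthonormal basis $e_1,\ldots,e_n$. Each one silences the positions where it is short of energy by adding a combination of the first few basis vectors. The later directions are then rarely disturbed.

\begin{lemma}\label{lem:ach}
Suppose that for each $J\subseteq[n]$ there are an integer $r(J)\le n$ and a linear map $P_J$ into the span of $e_1,\ldots,e_{r(J)}$ such that, for all $v$, the vector $v-P_Jv$ vanishes on $J$ and $\|v-P_Jv\|_\infty\le\Lambda\|v\|_\infty$, where $\Lambda\ge1$. Let the random set $\mathcal J$ contain each index independently with probability $F(\delta)$, and let $\rho_j=\Prob(r(\mathcal J)\ge j)$. Then
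\[
C_{K,n}\ge\frac1{2n}\sum_{j=1}^n\log\min\{K\delta^2,1/\rho_j\}-\log(c\Lambda\sqrt n).
\]
\end{lemma}
\begin{IEEEproof}
Let $T_k$ be uniform on $[-\delta/\Lambda,\delta/\Lambda]^n$, let $J_k=\{i:A_{k,i}<\delta\}$, and send $X_k=T_k-P_{J_k}T_k$. This is zero on $J_k$ and at most $\delta$ in magnitude elsewhere, so it is admissible. Put $V=\sum_kT_k$. The entropy power inequality gives $h(V)\ge n\log(2\sqrt K\delta/\Lambda)$.

We have $Y-V=N-\sum_kP_{J_k}T_k$. The variable $e_j^{\mathsf T}P_{J_k}T_k$ is at most $2\sqrt n\,\delta$ in magnitude, and it is zero unless $r(J_k)\ge j$. Therefore
\[
\Var(e_j^{\mathsf T}(Y-V))\le1+4nK\delta^2\rho_j\le5n\max\{1,K\delta^2\rho_j\}.
\]
Now use $I(T;Y)\ge I(V;Y)\ge h(V)-h(Y-V)$, and bound $h(Y-V)$ by the sum of Gaussian entropies with these variances.
\end{IEEEproof}

We apply the lemma with $e_j$ the orthonormal polynomial of degree $j-1$ on $[n]$. Let $P_Jv$ be the polynomial of degree less than $|J|$ that agrees with $v$ on $J$, with $P_\emptyset=0$. Then $r(J)=|J|$, and $\rho_j\le2^nF(\delta)^j$ by the union bound.

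To bound $\Lambda$, let $|J|=j\ge1$ and $x\in[n]\setminus J$. Consider the Lagrange basis polynomial of the node that has $a$ nodes below it. Its denominator has magnitude at least $a!\,(j-1-a)!$. Its numerator at $x$ has magnitude at most $(n-1)!/(n-j)!$, because the $s$th largest distance from $x$ to a point of $[n]$ is at most $n-s$. Summing over $a$ gives $\binom{n-1}{j-1}2^{j-1}\le3^{n-1}$, so $\Lambda=3^n$ suffices. Hence $C_{K,n}\ge R_{K,n}-cn$. With \eqref{upper}, we have proved our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that, for every law of $A$ on $[0,L]$ with $L\ge1$ and for all $K,n\ge1$,
\[
R_{K,n}-cn\le C_{K,n}\le R_{K,n}+cn+\log L.
\]
\end{theorem}

\subsection{The Pre-Log as a Function of the Lookahead}
Suppose that $F(\delta)/\delta^\alpha$ stays between two positive constants for small $\delta$. Then $F(\delta)$ may be replaced by $\min\{1,\delta\}^\alpha$ in \eqref{R} at a cost of $O(1)$ for fixed $n$. It is then enough to consider $\delta=K^{-\beta}$ with $0\le\beta\le\frac12$, which gives the pre-log
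\[
\frac1n\sum_{j=1}^n\min\{1-2\beta,\,j\alpha\beta\}.
\]
This function of $\beta$ is piecewise linear and vanishes at both ends of the interval. Its maximum is therefore at a breakpoint $\beta=1/(r\alpha+2)$, where it equals $\frac{\alpha\beta}{n}\big(\frac{r(r+1)}2+(n-r)r\big)$. This proves the following.

\begin{corollary}\label{cor:prelog}
If $F(\delta)$ is of order $\delta^\alpha$ as $\delta\to0$, with $\alpha>0$, then for each fixed $n$ we have $C_{K,n}=\frac{d_n}2\log K+O(1)$, where
\[
d_n=\max_{r\in[n]}\ \frac{r\alpha}{r\alpha+2}\left(1-\frac{r-1}{2n}\right).
\]
\end{corollary}

A value $r\ge2$ beats $r=1$ exactly when $4n>r(\alpha+2)$. Lookahead therefore raises the pre-log above $d_1=\alpha/(\alpha+2)$ if and only if $n>1+\alpha/2$. For $\alpha=2$, the first four values are $\frac12,\frac12,\frac59,\frac7{12}$. For large $n$, the best $r$ is about $2\sqrt{n/\alpha}$, and $1-d_n\sim2/\sqrt{\alpha n}$.

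The same order holds for a sliding window, in which a transmitter at time $t$ knows its constraints up to time $t+\ell$, with $\ell\ge1$. The sum capacity is then at least $C_{K,\ell+1}$. For a converse, split time into alternating frames and guard intervals, all of length $\ell$. The outputs of earlier frames do not depend on the constraints of the current frame. The converse of \eqref{single} thus applies to the frames alone, with $T_k$ consisting of message $k$ and all its constraints outside the current frame. Each guard symbol adds at most \eqref{avg}. Under the assumption of Corollary~\ref{cor:prelog}, the upper and lower pre-logs therefore fall short of $1$ by an amount between $(1-d_\ell)/2$ and $1-d_{\ell+1}$.

\section{Capacity with Causal Information at the Transmitters}
We now take $n=1$, so that $\Phi$ and $\Gamma$ are scalars, and remove the constant gap. Let
\[
\psi(\delta)=\E[(\delta-A)_+^2].
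\]

\begin{theorem}\label{thm:causal}
Fix a bounded law of $A$ with essential infimum $a_0$, and let $K\to\infty$.
\begin{enumerate}
\item If $a_0>0$, then $C_{K,1}=\frac12\log(Ka_0^2)+o(1)$, and this is achieved without any state information.
\item If $a_0=0$ and $\Prob(A=0)=0$, then
\begin{align}\label{sharp}
C_{K,1}=\sup_{\delta>0}\frac12\log\frac{1+K\delta^2}{1+K\psi(\delta)}+o(1),
\end{align}
and this is achieved by sending $\pm\min\{A_k,\delta\}$.
\item If $\Prob(A=0)>0$, then $C_{K,1}$ is bounded.
\end{enumerate}
\end{theorem}

Part 2 needs a version of Lemma~\ref{lem:ent} with no loss in the constant.

\begin{lemma}\label{lem:sharp}
There is a function $\epsilon(\eta)$, tending to $0$ as $\eta\to0$, with the following property. If the pairs $(T_k,X_k)$ are independent and, given $T_k$, the scalar $X_k$ lies in an interval of length $2\eta$, then $h(Y|T)\ge\frac12\log(2\pi e\Gamma)-\epsilon(\eta)$, whatever $K$ is.
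\end{lemma}
\begin{IEEEproof}
First let $T$ be constant, and center the $X_k$. Let $p$ be the density of $Y$ and $p^*(y)=\E[Y1\{Y>y\}]/\Gamma$ its zero-bias density. We use the following facts from \cite[Lemma~2.1]{GR}. A sum of independent centered variables is zero-biased by zero-biasing one summand, chosen with probability proportional to its variance. Zero-biasing leaves a Gaussian law unchanged and keeps a variable within the convex hull of its support.

Hence $p^*$ is the density of $Y+\xi$, where $|\xi|\le2\eta$ and $N$ is independent of $(\xi,X_1,\ldots,X_K)$. By convexity of divergence, $D(p\|p^*)\le\E[\xi^2]/2\le2\eta^2$. Put $Z=Y/\sqrt\Gamma$ and $g(u)=\E[Z1\{Z>u\}]\le\frac12$. Then
\begin{align*}
h(Y)&=-\E\log p^*(Y)-D(p\|p^*)\\
&\ge\tfrac12\log\Gamma-\E\log g(Z)-2\eta^2.
\end{align*}
Take any sequence of such sums with $\eta\to0$. By Lindeberg's theorem, $Z$ converges in law to a standard Gaussian. Since $\E[Z^2]=1$, the functions $g$ converge to $p_N$ locally uniformly. Fatou's lemma gives $\liminf\E[-\log g(Z)]\ge\frac12\log2\pi e$. As the sequence was arbitrary, the claim holds for constant $T$.

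In general we apply this conditionally on $T$, with $W=1+\sum_k\Var(X_k|T_k)$ in place of $\Gamma$. The summands are independent and lie in $[0,\eta^2]$, so $\E[W]=\Gamma$ and $\Var(W)\le\eta^2\Gamma$. Use $-\log x\le(1-x)+(1-x)^2/x$ with $x=W/\Gamma\ge1/\Gamma$. It gives $\E\log W\ge\log\Gamma-\eta^2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:causal}]
Part 3 follows from Theorem~\ref{thm:main}, since $F(\delta)\ge\Prob(A=0)$. For the other parts, note that $s\mapsto\psi(\sqrt s)$ is convex and that $|X_k-u|\ge(|u|-A_k)_+$ for all $u$. If $u_k$ is any function of $T_k$ and $K\delta^2=\sum_k\E[u_k^2]$, then Jensen's inequality gives
\begin{align}\label{jensen}
\sum_k\E\big[(X_k-u_k)^21\{A_k<|u_k|\}\big]\ge K\psi(\delta).
\end{align}

{\it Part 1.} Let $K-1$ transmitters send equiprobable $\pm a_0$, and let the last be uniform on $[-a_0,a_0]$. The sum of the inputs has differential entropy $\log2a_0$ plus the entropy of a symmetric binomial law with $K-1$ trials. This is $\frac12\log(2\pi eKa_0^2)+o(1)$, which proves achievability.

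For strategies within $o(1)$ of the optimum, \eqref{logdet} and $\Phi\le1+KL^2$ now force $\Gamma=O(1)$. By \eqref{jensen} with $u_k=v_k$, we get $\psi(\delta)\to0$, and so $\limsup\delta\le a_0$. The converse follows from $I(T;Y)\le\frac12\log\Phi=\frac12\log(\Gamma+K\delta^2)$.

{\it Part 2, achievability.} The ratio $\psi(\delta)/\delta^2$ is positive, nondecreasing and at most $F(\delta)$, which tends to $0$ with $\delta$. Hence the supremum in \eqref{sharp} tends to infinity, and any near-maximizers $\delta$ tend to $0$. Let $T_k=\pm1$ be equiprobable and $X_k=T_k\min\{A_k,\delta\}$. Then $\Var(X_k|T_k)\le\psi(\delta)$, so
\[
h(Y|T)\le\tfrac12\log\big(2\pi e(1+K\psi(\delta))\big).
\]
Lemma~\ref{lem:sharp}, without conditioning and with $\eta=\delta$, gives
\[
h(Y)\ge\tfrac12\log\big(2\pi e(1+K\delta^2(1-F(\delta)))\big)-\epsilon(\delta).
\]
The difference matches \eqref{sharp}.

{\it Part 2, converse.} Take strategies within $o(1)$ of the optimum. Then $I(T;Y)\to\infty$, so $\Gamma=o(\Phi)$ by \eqref{logdet}. Fix $\eta>0$ and put $f=\Prob(A\le\eta)>0$. Let $u_k=\E[X_k|T_k,A_k\le\eta]$ and $K\delta^2=\sum_k\E[u_k^2]$. We have $(u_k-v_k)^2\le\Var(X_k|T_k)/f$. Minkowski's inequality gives $\sqrt{\Phi-\Gamma}\le\sqrt{K}\delta+\sqrt{\Gamma/f}$, and therefore
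\[
h(Y)\le\tfrac12\log(2\pi e\Phi)\le\tfrac12\log(2\pi eK\delta^2)+o(1).
\]
Let $T_k'$ consist of $T_k$ and $A_k1\{A_k>\eta\}$. Given $T_k'$, the input $X_k$ is either constant or confined to $[-\eta,\eta]$. Moreover,
\[
\E\Var(X_k|T_k')=\E[(X_k-u_k)^21\{A_k\le\eta\}].
\]
Since $|u_k|\le\eta$, \eqref{jensen} shows that these terms sum to at least $K\psi(\delta)$. By Lemma~\ref{lem:sharp},
\[
h(Y|T)\ge h(Y|T')\ge\tfrac12\log\big(2\pi e(1+K\psi(\delta))\big)-\epsilon(\eta).
\]
Subtract, let $K\to\infty$, and then let $\eta\to0$.
\end{IEEEproof}

If $F(\delta)\sim\lambda\delta^\alpha$ as $\delta\to0$, then $\psi(\delta)\sim2\lambda\delta^{\alpha+2}/((\alpha+1)(\alpha+2))$. The optimum in \eqref{sharp} has $K\psi(\delta)\to2/\alpha$, and
\begin{align*}
C_{K,1}={}&\frac{\alpha}{2(\alpha+2)}\log K+\frac12\log\frac{\alpha}{\alpha+2}\\
&+\frac1{\alpha+2}\log\frac{(\alpha+1)(\alpha+2)}{\alpha\lambda}+o(1).
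\end{align*}
Exponential energy with mean $P$, saturated at any level, has $\alpha=2$ and $\lambda=1/P$. This gives the formula in the introduction.

\subsection{Random Binning}
With noncausal information, the standard single-letter scheme lets $T_k$ depend on $A_k$ and pays for this by binning \cite{GP,Jafar}. Its sum rate is at most $I(T;Y)-\sum_kI(T_k;A_k)$. The next theorem shows that it is essentially no better than causal coding.

\begin{theorem}\label{thm:bin}
For any independent triples $(T_k,A_k,X_k)$ with $A_k$ distributed as $A$ and $|X_k|\le A_k\le L$, where $L\ge1$,
\[
I(T;Y)-\sum_kI(T_k;A_k)\le C_{K,1}+c+2\log L.
\]
\end{theorem}
\begin{IEEEproof}
Lemma~\ref{lem:ent} still applies. Put $b=\sum_kI(T_k;A_k)$, define $\delta$ by $K\delta^2=\Phi/8$, and let $F=F(\delta)$ and $Q_k=\Prob(A_k<\delta|T_k)$. As in Step 1,
\[
\E[Q_kv_k^2]\le2\E\Var(X_k|T_k)+2\delta^2F.
\]
We have $F\le2Q_k+2(\sqrt F-\sqrt{Q_k})^2$. Also $\E(\sqrt F-\sqrt{Q_k})^2\le I(T_k;A_k)$, because divergence dominates squared Hellinger distance. Using $v_k^2\le L^2$ and summing over $k$, we get
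\[
F\Phi\le5\Gamma+4K\delta^2F+2L^2b.
\]
Hence $F\Phi\le10\Gamma(1+L^2b)$, and $\Phi/\Gamma\le10(1+L^2b)\,m_1(\delta)$. The claim follows from \eqref{logdet}, Theorem~\ref{thm:main}, and $\frac12\log(1+L^2b)-b\le\log L$.
\end{IEEEproof}

\section{On-Off Energy Arrivals}
In the on-off model of \cite{OU11}, $A=\sqrt E>0$ with probability $p_{on}\in(0,1)$, and $A=0$ with probability $q=1-p_{on}$. Theorem~\ref{thm:main} shows that $C_{K,n}$ is bounded in $K$ for each fixed $n$. To see how much lookahead is needed, we reduce the gap from $O(n)$ to $O(\log 2n)$. Let $\tau_j$ be the probability that a binomial variable with parameters $(n,q)$ is at least $j$.

{\it Upper bound.} Fix any strategies. Let $J_k$ be the set of positions at which transmitter $k$ is off. For $J\subseteq J_k$, the vectors $v_k$ and $v_k-X_k$ agree on $J$. Writing $v_{k,J}$ for the restriction of $v_k$ to $J$, we get
\[
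v_{k,J}^{\mathsf T}\Gamma_J^{-1}v_{k,J}\le(X_k-v_k)^{\mathsf T}\Gamma^{-1}(X_k-v_k).
\]
On the event $|J_k|\ge j$, choose $J$ uniformly among the $j$-element subsets of $J_k$. Given this event, $J$ is a uniform $j$-element subset of $[n]$, independent of $T_k$. Taking expectations and summing over $k$ gives
\[
\tau_j\,\E_J\tr\big(\Gamma_J^{-1}(\Phi-\Gamma)_J\big)\le\tr\big(\Gamma^{-1}(\Gamma-I)\big)\le n.
\]
Now order the coordinates uniformly at random, and let $J$ be the first $j$ of them. By the definition of a pivot, $\phi_j/\gamma_j\le\tr(\Gamma_J^{-1}\Phi_J)$, whose mean is at most $2n/\tau_j$. Also $\phi_j/\gamma_j\le1+KE$. Jensen's inequality yields
\begin{align}\label{ooup}
\log\frac{\det\Phi}{\det\Gamma}\le\sum_{j=1}^n\log\min\{1+KE,\,2n/\tau_j\}.
\end{align}

{\it Lower bound.} Polynomial interpolation costs too much amplitude here, so we use a random basis. The argument applies to any law of $A$ and any $\delta$ with $q=F(\delta)\in(0,1)$. Let $G$ be an $n\times n$ matrix with i.i.d.\ standard Gaussian entries, and obtain $e_1,\ldots,e_n$ from its columns by Gram--Schmidt. Let $G_{J,r}$ be the submatrix with rows in $J$ and columns in $[r]$, and put $\theta=q/(2n^{5/2})$.

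For $|J|=i\ge1$, let $r(J)$ be the least $r\in\{i,\ldots,n-1\}$ for which the $i$th singular value of $G_{J,r}$ is at least $\theta$. Let $P_Jv=G_{[n],r}G_{J,r}^{+}v_J$, where $+$ denotes the pseudoinverse. If there is no such $r$, put $r(J)=n$ and $P_J=I$. Put $r(\emptyset)=0$ and $P_\emptyset=0$.

We bound the singular value through distances between rows, as in \cite{RV}. If $i<j\le r(J)$, then some row of $G_{J,j-1}$ is within $\theta\sqrt i$ of the span of the other rows. That distance is the norm of a standard Gaussian vector of dimension $j-i$. The probability of this event is therefore at most
\[
i(\theta\sqrt i)^{j-i}\le(q/2n)^{j-i}.
\]
Comparing consecutive binomial probabilities gives $\Prob(|\mathcal J|=i)\le(n/q)^{j-i}\tau_j$ for $i<j$. Hence, on average over $G$,
\[
\E[\rho_j]\le\tau_j+\tau_j\sum_{i<j}2^{-(j-i)}\le2\tau_j.
\]
By Markov's inequality, there is an invertible $G$ with $\sum_j\rho_j/\tau_j\le6n$ and squared Frobenius norm at most $3n^2$. For this $G$, we may take $\Lambda=5n^4/q$, and Lemma~\ref{lem:ach} gives
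\begin{align}\label{oolow}
C_{K,n}\ge\frac1{2n}\sum_{j=1}^n\log\min\{K\delta^2,1/\tau_j\}-c\log\frac{2n}q.
\end{align}

For on-off arrivals we take $\delta=\sqrt E$, and \eqref{oolow} matches \eqref{logdet} and \eqref{ooup} to within $O(\log 2n)$. It remains to evaluate the sum. Let $D(x\|q)$ be the binary divergence. For $j\le nq$ we have $\tau_j\ge\frac12$. For $j>nq$, $\tau_je^{nD(j/n\|q)}$ lies between $1/(n+1)$ and $1$. The summand is then a monotone function of $j/n$ up to $O(\log 2n)$, and replacing the sum by an integral costs at most a constant depending on $q$. We have proved the following theorem.

\begin{theorem}\label{thm:onoff}
For on-off arrivals with $0<q<1$ and $E>0$, and for all $K,n\ge1$,
\[
C_{K,n}=\frac12\int_q^1\min\{\log K,\,nD(x\|q)\}\,dx+O(\log 2n),
\]
where the implied constant depends only on $q$ and $E$.
\end{theorem}

There are three regimes. If $K\ge q^{-n}$, the sum capacity has saturated at $\frac n4(\log\frac1q-p_{on})+O(\log 2n)$. If $n\sim\mu\log K$ with $\mu>0$, the pre-log is $\int_q^1\min\{1,\mu D(x\|q)\}\,dx$. If $n/\log K\to\infty$ and $n=K^{o(1)}$, the pre-log is exactly $p_{on}$.

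For a general law, apply \eqref{oolow} with $n=\lceil(\log K)^2\rceil$ and a fixed $\delta$. This achieves the pre-log $1-F(\delta)$; if $F(\delta)=0$, Theorem~\ref{thm:main} does the same. Letting $\delta\to0$ and recalling \eqref{avg}, we obtain our last result.

\begin{corollary}
Fix a bounded law of $A$, and let each transmitter know all its own constraints noncausally. Then the sum capacity is at least $(\Prob(A>0)-o(1))\frac12\log K$. If $\Prob(A=0)=0$, its pre-log is exactly $1$.
\end{corollary}

For on-off arrivals, the noncausal sum capacity therefore grows like $\log K$, while the causal sum capacity and the single-letter binning rate both stay bounded.

\section{Conclusion}
In this paper, we determined the sum capacity of $K$ batteryless transmitters with bounded i.i.d.\ arrivals, to within a gap that does not depend on $K$. With causal information and many transmitters, the pre-log is decided by the lower tail of the arrival distribution, and it can lie anywhere between $0$ and $1$. Lookahead recovers the loss without storing any energy, because a common linear code confines the self-noise of all transmitters to a few dimensions. We found the exact pre-log for every fixed frame length under power-law lower tails, and for frames of length $K^{o(1)}$ in the three on-off regimes above. Two questions remain open: the exact pre-log for a sliding window, and whether unlimited lookahead can exceed the pre-log $\Prob(A>0)$ when $A$ has an atom at zero.

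\end{document}
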